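# A universal Wilks inequality for fractional Bayes factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized fractional Bayes factor $\Lambda_{a,b}$ is the ratio of the Bayes factors computed from two powers $a>b>0$ of the likelihood. In singular models its null distribution depends on the singularity and on the prior. We prove that one critical value nevertheless suffices: if $a+b\le 1$, then $2\log\Lambda_{a,b}$ is stochastically dominated by a chi-squared variable with one degree of freedom, whatever the dimension of the model. In Gaussian shift experiments this holds in finite samples for every prior. For iid observations it holds asymptotically under a Lindeberg type condition, with no assumption of smoothness, identifiability or finite dimension. The prior need only have the truth in its support if $a+b<1$, and a doubling condition covers $a+b=1$. The range of powers is sharp: if $a+b>1$, no finite critical value is valid for all analytic models with two parameters. For $a+b=1$, the tail bound is optimal up to a factor of two. We also treat nuisance parameters, including the test of $k$ against $K$ components in a normal location mixture.

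*Key words:* Ehrhard's inequality, fractional Bayes factor, mixture model, power posterior, singular model.

## 1 Introduction

The theorem of Wilks (1938) allows a likelihood ratio test to be calibrated by counting parameters. In mixture models, latent variable models and other singular models this is no longer possible. The limit distribution depends on the local geometry of the model, and the chi-squared critical value need not even be conservative (Drton, 2009).

Wang and Xu (2020) proposed to replace maximization by integration. Let $\mathrm{BF}_t$ be the Bayes factor computed from the $t$th power of the likelihood. Their generalized fractional Bayes factor is $\Lambda_{a,b}=\mathrm{BF}_a/\mathrm{BF}_b$. It includes the fractional Bayes factor of O'Hagan (1995), for which $a=1$, and the posterior Bayes factor of Aitkin (1991), for which $(a,b)=(2,1)$. They proved a Wilks theorem for regular models and, by separate calculations, for two singular mixture models. For general nonidentifiable models they suggested, without proof, that the nominal degrees of freedom give a conservative test. That rule can fail (Remark 2 below). This leaves open whether $\Lambda_{a,b}$ can be calibrated without analysing each singularity.

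We show that the answer depends on $a+b$. If $a+b\le1$, then under the null hypothesis
$$\Pr(2\log\Lambda_{a,b}>x)\le \Pr(\chi^2(1)>x)+o(1).$$
We call this the Wilks inequality. At the 5% level one rejects when $\Lambda_{a,b}>6.83$, with no correction for the dimension, the singularity or the prior. The result covers submodels of exponential families, models on finite sample spaces, nonparametric models, and a normal mixture that is both nonidentifiable and of unbounded likelihood. If $a+b>1$, there is no such critical value. In particular, there is none for the statistics of O'Hagan and Aitkin.

The closest general results come from singular learning theory. For analytic models, Watanabe (2009) describes the marginal likelihood through a Gaussian process on a resolution of singularities; see also Drton and Plummer (2017). The resulting law depends on the model and the truth. Kariya and Watanabe (2018) studied it for particular normal mixtures. For a point null, the ordinary Bayes factor can be calibrated by Markov's inequality, but this costs a factor $\sqrt{\log n}$ in the detection rate even in regular models.

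Universal inference (Wasserman et al., 2020) achieves finite sample validity with a different statistic, based on splitting the data. Refinements are given by Dunn et al. (2023), Takatsu (2025) and Pull and Ramdas (2026). In $\Lambda_{a,b}$ the same data train the weight function and evaluate the likelihood, so the independence used in those papers is absent. Our proof uses two consequences of Ehrhard's inequality, due to Kwapień (1994) and Gozlan et al. (2017). The tail bound of the latter also appears for lognormal e-values in Blier-Wong and Wang (2024).

Section 2 gives the Wilks inequality, its sharpness and the power of the test. Section 3 treats nuisance parameters, Section 4 gives examples and Section 5 concludes. The proofs are in the Appendices.

## 2 Wilks inequality for Bayes factors

Let $X_1,\dots,X_n$ be iid in a standard Borel space $\mathcal X$. The model consists of laws $P_\theta$ with jointly measurable densities $p_\theta$ relative to a $\sigma$-finite measure $\mu$. The parameter space $\Theta$ is an arbitrary measurable space with a prior $\pi$. Put $p_n(\theta)=\prod_i p_\theta(X_i)$ and $L_t=\int p_n(\theta)^t\,\pi(d\theta)$. For $a>b>0$, the generalized fractional Bayes factor against $P_{\theta_0}$ is
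$$\Lambda_{a,b}(\theta_0)=\frac{L_a}{L_b\,p_n(\theta_0)^{a-b}},\tag{1}$$
with $0/0=0$. It is the mean of $\{p_n(\theta)/p_n(\theta_0)\}^{a-b}$ under the power posterior of order $b$.

We begin with the Gaussian shift experiment. Let $W$ be an isonormal process on a separable Hilbert space $\mathcal H$, taken in a jointly measurable version. For a measure $Q$ on $\mathcal H$, define
$$e_t(h)=\exp\{tW(h)-t\|h\|^2/2\},\qquad G_t(Q)=\int e_t(h)\,Q(dh).$$
Suppose the data vector is $\mathcal N(m_\theta,\mathbf I)$, with $\theta\mapsto m_\theta$ any measurable map. Then under $\theta_0$ the statistic (1) equals $G_a(Q)/G_b(Q)$, where $Q$ is the image of $\pi$ under $\theta\mapsto m_\theta-m_{\theta_0}$.

**Theorem 1.** *Suppose $0<b<a$ and $a+b\le1$. Let $Q$ be any nonzero $\sigma$-finite measure with $G_b(Q)<\infty$ almost surely, and let $\Lambda=G_a(Q)/G_b(Q)$. Then $E\Lambda\le1$ and*
$$\Pr(2\log\Lambda>x)\le\Pr(\chi^2(1)>x),\qquad x>0.\tag{2}$$

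The role of $a+b$ comes from an identity. Let $T_\rho$ be the Ornstein–Uhlenbeck operator, which replaces $W$ by $\rho W+\sqrt{1-\rho^2}\,W'$ and averages over the independent copy $W'$. A Gaussian integration gives
$$T_{b/a}\,e_a(h)=e^{-\kappa\|h\|^2/2}\,e_b(h),\qquad \kappa=(a-b)(1-a-b).\tag{3}$$
Hence for $a+b\le 1$ the denominator of $\Lambda$ dominates a smoothed version of the numerator. The midpoint $1/2$ also appears in the risk bounds for exponential weights of Leung and Barron (2006).

**Proposition 1.** *If $a+b=1$, the supremum over $Q$ of the left side of (2) is at least $\frac12\Pr(\chi^2(1)>x)$ for every $x>0$. It is strictly larger than this for all small $x$.*

We now turn to iid observations. For a true value $\theta_0$, let
$$H^2(\theta)=\int(\sqrt{p_\theta}-\sqrt{p_{\theta_0}})^2d\mu,\qquad B(\delta)=\{\theta:H(\theta)\le\delta\}.$$
Let $\lambda_\epsilon(\theta)$ be the same integral restricted to $\{|\sqrt{p_\theta}-\sqrt{p_{\theta_0}}|>\epsilon\sqrt{p_{\theta_0}}\}$. Fix a set $\Theta_*$ of possible true values, which may be a single point. The following two assumptions are alternatives. Each is understood uniformly over $\theta_0\in\Theta_*$.

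**Assumption 1.** *For every $\epsilon>0$, as $\delta\to0$,*
$$\sup_{\theta\in B(\delta)}\lambda_\epsilon(\theta)=o(\delta^2),\qquad \sup_{\theta\in B(\delta)}P_{\theta_0}\log^2(p_\theta/p_{\theta_0})=O(\delta^2).$$

The first part is Lindeberg's condition. It makes each single log likelihood ratio at Hellinger distance $O(n^{-1/2})$ asymptotically normal. It does not restrict the size of the model and does not involve the prior. The second assumption requires Lindeberg's condition only on average, and adds a doubling condition.

**Assumption 2.** *There is a constant $C$ with $\pi(B(2\delta))\le C\pi(B(\delta))$ for all $\delta>0$. For every $\epsilon>0$, $\int_{B(\delta)}\lambda_\epsilon\,d\pi=o\{\delta^2\pi(B(\delta))\}$ as $\delta\to0$.*

Our main result is the following.

**Theorem 2.** *Let $\pi$ be proper and $0<b<a$. Suppose that one of the following holds:*

*(a) $a+b<1$, Assumption 1 holds, and $\inf_{\theta_0\in\Theta_*}\pi(B(\delta))>0$ for each $\delta>0$;*

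*(b) $a+b\le1$ and Assumption 2 holds.*

*Then for every $x>0$,*
$$\limsup_{n\to\infty}\sup_{\theta_0\in\Theta_*}P^n_{\theta_0}\{2\log\Lambda_{a,b}(\theta_0)>x\}\le\Pr(\chi^2(1)>x).$$

Let $\chi^2_\alpha(1)$ be the upper $\alpha$ quantile of $\chi^2(1)$. By Theorem 2, $\{\theta:2\log\Lambda_{a,b}(\theta)\le\chi^2_\alpha(1)\}$ is an asymptotic $1-\alpha$ confidence set, uniformly over $\Theta_*$.

**Remark 1.** There is no finite sample version for all iid models. Divide $[0,1]$ into $2N$ equal cells, let $P_{\theta_0}$ be uniform, and let the prior choose the uniform law on $N$ randomly selected cells. For fixed $n$, $\Lambda_{a,b}(\theta_0)\to2^{n(a-b)}$ in probability as $N\to\infty$.

**Remark 2.** Using the nominal degrees of freedom is not conservative in general. Consider $\mathcal N(\xi\omega_1\cdots\omega_9,1)$ with independent priors $\xi\sim\mathcal N(0,1)$ and $\omega_j\sim\mathrm{Beta}(2,2)$, and test $\mathcal N(0,1)$. The induced prior density of the mean is continuous and positive at zero. For $(a,b)=(2/3,1/3)$, Theorem 2 of Wang and Xu (2020) therefore gives
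$$\frac{2\log\Lambda_{a,b}+10\log(a/b)}{a-b}\rightsquigarrow\chi^2(1)+27\log2 .$$
Since $27\log 2>18.7>\chi^2_{0.05}(10)$, the test with ten degrees of freedom has type I error tending to one.

The restriction on $a+b$ is necessary, even if the critical value may depend on the number of parameters.

**Theorem 3.** *Suppose $0<b<a$ and $a+b>1$. For every $x$ and every $\eta>0$, there are a normal model whose mean is an analytic function of two parameters and a proper prior density, satisfying Assumptions 1 and 2 at a point $\theta_0$, such that*
$$\liminf_{n\to\infty} P^n_{\theta_0}\{2\log\Lambda_{a,b}(\theta_0)>x\}\ge1-\eta.$$
*If $a\ge1$, the prior can be taken to be uniform.*

Next we consider power. The test detects alternatives at the usual prior concentration rate, and at rate $n^{-1/2}$ under Assumption 2.

**Proposition 2.** *Let $\pi$ be proper and $0<b<a<1$. The true value $\theta_0\in\Theta_*$ and the tested value $\theta_1$ may depend on $n$. Then $\Lambda_{a,b}(\theta_1)\to\infty$ in probability in each of the following cases:*

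*(a) Assumption 1 holds and $H(\theta_1)/\epsilon_n\to\infty$, where $n^{-1/2}\le\epsilon_n\to0$ and $\pi(B(\epsilon_n))\ge e^{-n\epsilon_n^2}$;*

*(b) Assumption 2 holds and $\sqrt nH(\theta_1)\to\infty$.*

## 3 Integrated likelihood ratio test with nuisance parameters

For any null set $\Theta_0\subset\Theta_*$, we may replace $p_n(\theta_0)$ in (1) by $\sup_{\theta\in\Theta_0}p_n(\theta)$. This can only decrease the statistic. Theorem 2 then gives a test that is uniformly valid over $\Theta_0$, however singular $\Theta_0$ is.

Wang and Xu instead integrate under both hypotheses. Let $\{q_\nu\}$ be a submodel indexed by an open subset of $\mathbb R^{d_0}$, with prior $\pi_0$. Put $L_t^{(0)}=\int\prod_iq_\nu(X_i)^t\,\pi_0(d\nu)$. Their statistic is
$$\Lambda_{a,b}=\frac{L_a/L_b}{L_a^{(0)}/L_b^{(0)}}.\tag{4}$$
We show that it obeys the same inequality at regular points of the null model. The alternative may be singular there.

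Fix the true density $p_{\theta_0}=q_{\nu_0}$. Let $s=(s_1,\dots,s_{d_0})$ be the null score, standardized to have identity covariance. Let $V\subset L^2(\mu)$ be the span of the functions $s_j\sqrt{p_{\theta_0}}$. Define the local parameter
$$h_\theta=2\sqrt n\,(\sqrt{p_\theta}-\sqrt{p_{\theta_0}})\in L^2(\mu),$$
and let $Q_n$ be the image of $\pi/\pi(B(n^{-1/2}))$ under $\theta\mapsto h_\theta$.

**Assumption 3.** *(i) With $S_n=n^{-1/2}\sum_is(X_i)$,*
$$\frac{L_a^{(0)}}{L_b^{(0)}p_n(\theta_0)^{a-b}}=(1+o_P(1))\Big(\frac ba\Big)^{d_0/2}e^{(a-b)\|S_n\|^2/2}.$$
*(ii) For every $v\in V$ and $R>0$, $\int\{g(h+v)-g(h)\}\,Q_n(dh)\to0$, uniformly over 1-Lipschitz functions $g$ that vanish for $\|h\|>R$.*

By Lemma 5 of Wang and Xu (2020), part (i) holds under three conditions. The null model is locally asymptotically normal with nonsingular information, uniformly on bounded sets of local parameters. The density of $\pi_0$ is continuous and positive at $\nu_0$. The null power posteriors of orders $a$ and $b$ are $\sqrt n$-consistent. Part (ii) says that the prior of the full model is locally flat in the directions of the null model.

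**Theorem 4.** *Suppose $0<b<a$, $a+b\le1$, $\pi$ is proper, and Assumptions 2 and 3 hold at $\theta_0$. Then the statistic (4) satisfies*
$$\limsup_{n\to\infty}P^n_{\theta_0}(2\log\Lambda_{a,b}>x)\le\Pr(\chi^2(1)>x),\qquad x>0.$$

## 4 Examples

### 4.1 Exponential families and nonparametric models

**Proposition 3.** *Assumption 1 holds in each of the following cases:*

*(a) $p_\theta$ belongs to a minimal exponential family with open natural parameter space $\mathcal E$, its natural parameter $\eta(\theta)$ is any measurable function, and $\eta(\Theta_*)$ lies in a compact subset of $\mathcal E$;*

*(b) $\mathcal X$ is finite and $\inf_{\theta_0\in\Theta_*}\min_xp_{\theta_0}(x)>0$;*

*(c) the $p_\theta$ are Lebesgue densities on $[0,1]^d$ that are equicontinuous and uniformly bounded away from zero, and $\Theta_*=\Theta$.*

Case (a) includes factor analysis and Gaussian graphical models with hidden variables. Case (c) includes Hölder classes with a positive lower bound.

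### 4.2 Normal mixture models

Consider $(1-\omega)\mathcal N(0,1)+\omega\mathcal N(\xi,\sigma^2)$ with all three parameters unknown, and test $\mathcal N(0,1)$. The likelihood is unbounded and the null is nonidentifiable. Wang and Xu treated the submodels $\omega=1/2$ and $\sigma=1$, the latter for $\mathrm{Beta}(\alpha_1,\alpha_2)$ priors with $\alpha_1>1$. Theorem 2(b) applies to the full model.

**Proposition 4.** *Let $\omega\sim\mathrm{Beta}(\alpha_1,\alpha_2)$ with any $\alpha_1,\alpha_2>0$. Independently, let $(\xi,\sigma^2)$ have any proper prior giving positive mass to $\{\sigma^2<2\}$. Then Assumption 2 holds at $\mathcal N(0,1)$.*

Next let $p_\theta(x)=\sum_{l=1}^Kw_l\phi(x-\xi_l)$, where $\phi$ is the standard normal density and $\Theta$ is the product of the closed simplex and $[-M,M]^K$. For $k<K$, let the null model consist of the mixtures with $k$ positive weights and $-M<\xi_1<\dots<\xi_k<M$.

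**Proposition 5.** *Assumption 1 holds with $\Theta_*=\Theta$. If $\pi$ and $\pi_0$ are proper and have continuous positive densities on their parameter spaces, then Assumptions 2 and 3 hold at every point of the null model, for all $0<b<a<1$.*

Hence, for $a+b\le1$, the statistic (4) tests $k$ against $K$ components with a critical value free of $k$, $K$ and the nuisance parameters.

### 4.3 Discrete latent variable models

Binomial mixtures, latent class models and discrete Bayesian networks have polynomial parametrizations. In such models Assumption 3(ii) holds automatically at almost every null point.

**Proposition 6.** *Let $\mathcal X$ be finite, let $\Theta\subset\mathbb R^p$ be a compact semialgebraic set equal to the closure of its interior, and let $p_\theta(x)$ be polynomial in $\theta$. Suppose the prior density is continuous, semialgebraic and positive on the interior. Let $\nu\mapsto q_\nu$ be a continuously differentiable submodel with positive densities and nonsingular information. Then Assumption 2 holds at every $\nu_0$, and Assumption 3(ii) holds at Lebesgue almost every $\nu_0$.*

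## 5 Conclusion

The generalized fractional Bayes factor has a model-free critical value exactly when $a+b\le1$, and the $\chi^2(1)$ quantile provides one. No degrees of freedom or learning coefficients need to be computed, and the data need not be split.

The test is conservative when the model is known to be regular. With $d$ restrictions, it is asymptotically the likelihood ratio test with critical value $\{\chi^2_\alpha(1)+d\log(a/b)\}/(a-b)$. For $d=1$, $\alpha=0.05$ and $(a,b)=(0.9,0.1)$, this is $7.55$ in place of $3.84$. For $a+b=1$, the best constant multiplying the right side of (2) lies in $(1/2,1]$; we have not determined it. At singular points of a composite null, our guarantee covers the maximized denominator of Section 3 but not (4).

# Appendices

We write $P=P_{\theta_0}$, $r_\theta=p_\theta/p_{\theta_0}$, $u_\theta=\sqrt{r_\theta}-1$, $m_t(\theta)=Pr_\theta^t$ and $\rho=b/a$, and often omit $\theta$. For a measure $\varpi$ on $\Theta$, let
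$$Z_t(\varpi)=\int\prod_ir_\theta(X_i)^t\,\varpi(d\theta),$$
so that $\Lambda_{a,b}(\theta_0)=Z_a(\pi)/Z_b(\pi)$. Positive constants $c,C$ may change from line to line.

For $0<t<1$ and $y,z\ge0$,
$$\min(t,1-t)(\sqrt y-\sqrt z)^2\le ty+(1-t)z-y^tz^{1-t}\le(\sqrt y-\sqrt z)^2.\tag{5}$$
Both bounds follow from concavity of the middle term in $t$. Integrating with $y=p_\theta$ and $z=p_{\theta_0}$ gives
$$m_t(\theta)^n\le\exp\{-\min(t,1-t)\,nH^2(\theta)\}.\tag{6}$$

## Appendix A Preliminary results

Part (a) of the first lemma is due to Kwapień (1994). Part (b) is Theorem 1.4 of Gozlan et al. (2017), who also credit it to R. van Handel.

**Lemma 1.** *Let $Y$ be a standard normal vector in $\mathbb R^N$.*

*(a) If $g$ is convex and $g(Y)$ is integrable, then $\Pr\{g(Y)\le Eg(Y)\}\ge1/2$.*

*(b) If $f>0$ is log-convex and $Ef(Y)=1$, then $\Pr\{2\log f(Y)>x\}\le\frac12\Pr(\chi^2(1)>x)$ for $x>0$.*

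**Lemma 2.** *Let $f>0$ be log-convex on $\mathbb R^N$ with $f(y)\le Ce^{C\|y\|}$, and let $0<\rho<1$. Then $\Lambda=f(Y)/T_\rho f(Y)$ satisfies $E\Lambda\le1$ and (2).*

*Proof.* Let $Y'=\sqrt\rho\,Y+\sqrt{1-\rho}\,Y''$, with $Y''$ an independent copy of $Y$. Put $g=T_{\sqrt\rho}f$. The pair $(Y,Y')$ is exchangeable and $T_{\sqrt\rho}T_{\sqrt\rho}=T_\rho$, so
$$E\{f(Y)\mid Y'\}=g(Y'),\qquad E\{g(Y')\mid Y\}=T_\rho f(Y).$$
Jensen's inequality gives $E\Lambda\le E\{f(Y)/g(Y')\}=1$.

The function $g$ is convex. By Lemma 1(a), the event $\{g(Y')\le T_\rho f(Y)\}$ has conditional probability at least $1/2$ given $Y$. On this event $f(Y)/g(Y')\ge\Lambda$. Hence
$$\tfrac12\Pr(2\log\Lambda>x)\le\Pr[\,2\log\{f(Y)/g(Y')\}>x\,].$$
Given $Y'$, the ratio $f(Y)/g(Y')$ is a log-convex function of a standard normal vector and has mean one. Lemma 1(b) bounds the right side by $\frac12\Pr(\chi^2(1)>x)$. □

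The next lemma passes to the Gaussian experiment on $\mathcal H=L^2(\mu)$. It needs no entropy condition, because an integral can be approximated by sampling finitely many parameters.

**Lemma 3.** *Let $0<b<a<1$, and allow $\theta_0$ to depend on $n$. Let $\pi_n$ be finite measures on $\Theta$, with images $Q_n$ under $\theta\mapsto h_\theta$. Suppose there are constants $C,D,R_0$ such that, for all $R,\epsilon>0$,*
$$Q_n(\|h\|\le R_0)=1,\quad Q_n(\|h\|\le R)\le C(1+R)^D,\quad n\int_{\|h_\theta\|\le R}\lambda_\epsilon\,d\pi_n\to0.\tag{7}$$
*Then $(G_a(Q_n),G_b(Q_n))$ is tight in $(0,\infty)^2$, and the bounded Lipschitz distance between its law and that of $(Z_a(\pi_n),Z_b(\pi_n))$ tends to zero. In the setting of Section 3, this remains true when $S=(W(s_j\sqrt{p_{\theta_0}}))_{j\le d_0}$ and $S_n$ are appended to the respective vectors.*

*Proof.* Let $t\in\{a,b\}$. We have $Ee_t(h)=e^{-t(1-t)\|h\|^2/2}$. By (6) and (7), $EG_t(Q_n)$ is bounded. Also, the contribution of $\{\|h\|>R\}$ to either $G_t$ or $Z_t$ has mean tending to zero as $R\to\infty$, uniformly in $n$. Jensen's inequality gives
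$$\log G_t(Q_n)\ge t\int_{\|h\|\le R_0}W(h)\,Q_n(dh)-tR_0^2/2,$$
and the integral has $L^1$ norm at most $R_0$. This proves tightness. It remains to compare the integrals over $\{\|h\|\le R\}$ for fixed $R\ge R_0$.

Draw $\theta_1,\dots,\theta_m$ independently from the normalized restriction of $\pi_n$ to this set, and replace both normalized integrals by sample averages. Each integrand $\zeta$ satisfies $E\zeta^{1/t}\le1$. Truncating at level $K$ bounds the $L^1$ error by $Km^{-1/2}+2K^{1-1/t}$, uniformly in $n$. It therefore suffices to treat fixed $m$.

By (7), there are $\epsilon_n\to0$ such that $\max_jn\lambda_{\epsilon_n}(\theta_j)\le\epsilon_n$ with probability tending to one. Consider any deterministic sequences $\theta_j$ with this property and with $\|h_{\theta_j}\|\le R$. For $\theta=\theta_j$ we have $n\lambda_\epsilon(\theta)\to0$ for every $\epsilon$. Truncation at $\epsilon$ and Chebyshev's inequality then give
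$$\max_i|u(X_i)|=o_P(1),\qquad\sum_iu(X_i)^2=nH^2+o_P(1).$$
Since $2Pu=-H^2$, expanding $2\log(1+u)$ yields
$$\sum_i\log r_\theta(X_i)=2\sum_i\{u(X_i)-Pu\}-\|h_\theta\|^2/2+o_P(1).$$
The $m$ centered sums satisfy Lindeberg's condition and have covariances $\langle h_{\theta_j},h_{\theta_l}\rangle+o(1)$. Their covariances with the coordinates of $S_n$ are $\langle h_{\theta_j},s_l\sqrt{p_{\theta_0}}\rangle$.

Along any subsequence on which these bounded numbers converge, the vector of log likelihood ratios, together with $S_n$, has the same normal limit as $(W(h_{\theta_j})-\|h_{\theta_j}\|^2/2)_j$, together with $S$. The sample averages are continuous functions of these vectors. Since the sequences $\theta_j$ were arbitrary, the distance between the conditional laws tends to zero uniformly over the admissible $\theta_j$. Averaging over the $\theta_j$ completes the proof. □

The next lemma controls parameters far beyond the scale $n^{-1/2}$, for an arbitrary prior. It adapts Lindeberg's replacement method for free energies, as used by Carmona and Hu (2006).

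**Lemma 4.** *Suppose Assumption 1 holds and $a+b<1$. There are $\delta_*,C>0$ such that, for all $n$, $\theta_0\in\Theta_*$, $\delta\le\delta_*$, and all probability measures $\varpi$ on $B(\delta)\setminus B(\delta/2)$,*
$$P^n\{Z_a(\varpi)>Z_b(\varpi)\}\le C/(n\delta^2).$$

*Proof.* *Step 1: one observation.* Let $\langle\cdot\rangle$ denote integration over $\theta$ with respect to any probability measure on $B(\delta)\setminus B(\delta/2)$. Define two functions of a single observation,
$$U=\langle\rho r^a+(1-\rho)m_a\rangle,\qquad U'=\langle r^b\rangle.$$
With $\kappa>0$ as in (3), we claim that for all small $\delta$, uniformly in the measure and in $\theta_0$,
$$P\log U-P\log U'\le-\kappa\delta^2/4.\tag{8}$$
Let $\psi(y)=y-1-\log y\ge0$. The left side of (8) equals $\langle m_a-m_b\rangle+P\{\psi(U')-\psi(U)\}$. Fix a small $\epsilon<1/2$ and take $\delta\le\epsilon$. Constants below do not depend on $\epsilon$, while the $o(\delta^2)$ terms may.

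On $\{|u|\le\epsilon\}$ we have $tr+1-t-r^t=2t(1-t)u^2\{1+O(\epsilon)\}$. By (5), the rest of the sample space contributes at most $\lambda_\epsilon$ to $1-m_t$. Since $a(1-a)-b(1-b)=\kappa$ and $H>\delta/2$,
$$m_a-m_b\le-\kappa\delta^2/2+C\epsilon\delta^2+o(\delta^2).\tag{9}$$

Put $\Psi=\langle\psi(r)\rangle$ and $N=\langle\psi(r)1\{|u|>\epsilon\}\rangle$. On $\{|u|\le\epsilon\}$ we have $\psi(r)\le3u^2$. Hence $\Psi\le N+3\epsilon^2$ and $P\Psi\le PN+3\delta^2$. On $\{|u|>\epsilon\}$ we have $\psi(r)\le(1+2/\epsilon)u^2+|\log r|$. The Cauchy–Schwarz inequality and Assumption 1 give
$$PN\le\big\langle(1+2/\epsilon)\lambda_\epsilon+\epsilon^{-1}(\lambda_\epsilon P\log^2r)^{1/2}\big\rangle=o(\delta^2).$$
For $0<t<1$, $\psi(r^t)\le\psi(r)$, so $\psi(U')\le\Psi$ by convexity. Since $\rho a=b$,
$$U-U'=\langle\rho\psi(r^a)-\psi(r^b)-(1-\rho)(1-m_a)\rangle,$$
and therefore $|U-U'|\le\Psi+\delta^2$.

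If $N>\epsilon^2$, then $\psi(U')-\psi(U)\le\Psi\le4N$. If $N\le\epsilon^2$, then $\Psi\le4\epsilon^2$, so both $U'$ and $U$ lie within $C\epsilon$ of 1. In that case the mean value theorem gives $\psi(U')-\psi(U)\le C\epsilon(\Psi+\delta^2)$. Thus
$$P\{\psi(U')-\psi(U)\}\le C\epsilon\delta^2+o(\delta^2).$$
Together with (9), this proves (8), on choosing first $\epsilon$ and then $\delta_*$ small.

*Step 2: the means.* Write $Z_t=Z_t(\varpi)$. Independently for each $i$, keep $X_i$ with probability $\rho$ and otherwise replace it by a fresh draw from $P$. The new sample has the same law as the old one. Jensen's inequality, conditionally on the old sample, gives
$$E\log Z_a\le E\log\int\prod_i\{\rho r_\theta(X_i)^a+(1-\rho)m_a(\theta)\}\,\varpi(d\theta).$$
Replace the factors on the right by $r_\theta(X_i)^b$, one at a time. All the logarithms are integrable, by Jensen's inequality, $P\log^2r\le C\delta^2$ and $m_a\ge1-\delta^2$. At the $i$th replacement, the other factors define a probability measure on $B(\delta)\setminus B(\delta/2)$ that is independent of $X_i$, so (8) applies. Therefore
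$$E\log Z_a\le E\log Z_b-\kappa n\delta^2/4.$$

*Step 3: the variances.* Let $Z_t^{(i)}$ be $Z_t$ with the $i$th factor omitted. Then $\log Z_t-\log Z_t^{(i)}=\log\langle r(X_i)^t\rangle$ for a probability measure independent of $X_i$. Jensen's and Minkowski's inequalities give
$$-\langle|\log r|\rangle\le\log\langle r^t\rangle\le\log\langle(1+|u|)^2\rangle\le2\langle u^2\rangle^{1/2}.$$
By the Efron–Stein inequality,
$$\operatorname{Var}\log Z_t\le\sum_iE(\log Z_t-\log Z_t^{(i)})^2\le Cn\delta^2.$$
Chebyshev's inequality and Step 2 complete the proof. □

Finally, Comte et al. (2000) proved that the volume of a globally subanalytic family of bounded sets is a polynomial in globally subanalytic functions of the parameter and their logarithms. For one parameter, Puiseux expansion gives the following form.

**Lemma 5.** *Let $\{A_\delta:0<\delta<1\}$ be a semialgebraic family of bounded subsets of $\mathbb R^N$. As $\delta\to0$, the volume of $A_\delta$ is either eventually zero or asymptotic to $c\delta^\alpha|\log\delta|^j$, for some $c>0$, some real $\alpha$ and some integer $j\ge0$.*

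## Appendix B Proofs in Section 2

**Proof of Theorem 1.** First let $Q$ be finite with finite support. Then $G_a(Q)=f(Y)$, where $Y$ is a standard normal vector and $f$ is a positive combination of exponentials of linear functions. Such an $f$ is log-convex. By (3) and $\kappa\ge0$, we have $T_\rho f(Y)\le G_b(Q)$. Lemma 2 gives the result.

If $Q$ is a probability measure, let $\hat Q_m$ be the empirical measure of $m$ draws from $Q$, independent of $W$. Since $EG_t(Q)\le1$, the strong law gives $G_t(\hat Q_m)\to G_t(Q)\in(0,\infty)$ almost surely for $t=a,b$. Both inequalities pass to the limit by Fatou's lemma. This covers all finite $Q$ by scaling. For $\sigma$-finite $Q$, use increasing finite restrictions and Fatou's lemma again. □

**Proof of Proposition 1.** When $a+b=1$, $t(1-t)=ab$ for $t=a,b$. Hence
$$G_t(Q)=\int\exp\{tW(h)-t^2\|h\|^2/2\}\,Q'(dh),\qquad Q'(dh)=e^{-ab\|h\|^2/2}Q(dh),$$
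and $Q'$ may be any finite measure with finite support.

Take $Q'=\{(1-\epsilon)\delta_0+\epsilon\delta_R\}^{\otimes m}$ on $\mathbb R^m$, with $m\epsilon^2(e^{a^2R^2}-1)=x$. Then $G_t=\prod_{j\le m}(1+\epsilon\zeta_{t,j})$, where the $\zeta_{t,j}$ are iid with mean zero and variance $e^{t^2R^2}-1$. As $m\to\infty$, $\log G_a\rightsquigarrow\mathcal N(-x/2,x)$. Also $EG_b=1$ and
$$\operatorname{Var}G_b\le\exp\{x(e^{b^2R^2}-1)/(e^{a^2R^2}-1)\}-1,$$
which tends to zero as $R\to\infty$. The supremum is therefore at least $\Pr\{\mathcal N(-x/2,x)>x/2\}=\frac12\Pr(\chi^2(1)>x)$.

For the second claim it suffices to find $Q$ with $\Pr(G_a>G_b)>1/2$. Take $\mathcal H=\mathbb R$, $W(h)=hY$ and $Q'=\{(a-b)\eta\}^{-1}\delta_\eta+2Re^{-R^2/2}\delta_{-R/a}$. As $\eta\downarrow0$,
$$G_a-G_b\to Y+2Re^{-R^2/2}\big(e^{-RY-R^2/2}-e^{-\rho RY-\rho^2R^2/2}\big).$$
The limit is positive when $Y>y_0=2Re^{-(1+\rho^2)R^2/2}$. When $Y=-y\le-R$, it is at least
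$$-y+2Re^{R(y-R)}\big(1-e^{-(1-\rho)^2R^2/2}\big),$$
which is positive for large $R$. The probability of a positive limit is thus at least $1/2-y_0+\Pr(Y\le-R)$. This exceeds $1/2$ for large $R$. □

**Proof of Theorem 2.** It suffices to consider an arbitrary sequence of true values in $\Theta_*$. If $\pi_n$ satisfies (7), then Lemma 3, Theorem 1 and the continuity of the $\chi^2(1)$ distribution function give
$$\limsup_nP^n[\,2\log\{Z_a(\pi_n)/Z_b(\pi_n)\}>x\,]\le\Pr(\chi^2(1)>x).\tag{10}$$
Under Assumption 2, $\pi_n=\pi/\pi(B(n^{-1/2}))$ satisfies (7) with $R_0=2$. This proves (b).

For (a), fix $M>0$ and put $\delta_j=2^jM/\sqrt n$. For large $n$, let $J$ be the largest index with $\delta_J\le\delta_*$. Partition $\Theta$ into
$$A_0=B(\delta_0),\qquad A_j=B(\delta_j)\setminus B(\delta_{j-1})\quad(1\le j\le J),\qquad A_\infty=\Theta\setminus B(\delta_J).$$
Let $Z_{t,j}$ be the contribution of $A_j$ to $Z_t(\pi)$. Sets of prior mass zero are omitted.

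By Assumption 1, $\pi(\cdot\mid A_0)$ satisfies (7), so (10) applies to $Z_{a,0}/Z_{b,0}$. By Lemma 4,
$$P^n(Z_{a,j}>Z_{b,j}\text{ for some }1\le j\le J)\le\sum_{j\ge1}\frac{C}{4^jM^2}\le\frac C{M^2}.$$

By (6), $EZ_{a,\infty}\le e^{-cn}$, where $c=\min(a,1-a)\delta_*^2/4$. For small $\delta$, let $\langle\cdot\rangle$ denote integration under $\pi(\cdot\mid B(\delta))$. Jensen's inequality gives
$$\log Z_t(\pi)\ge\log\pi(B(\delta))+t\sum_i\langle\log r(X_i)\rangle.\tag{11}$$
The summands have second moment at most $C\delta^2$. For $\delta$ small and fixed, Chebyshev's inequality shows that $Z_b(\pi)\ge e^{-cn/2}$ with probability tending to one. Thus $Z_{a,\infty}/Z_b(\pi)=o_P(1)$.

Consequently, outside an event of probability at most $C/M^2$,
$$\Lambda_{a,b}(\theta_0)\le\max(1,Z_{a,0}/Z_{b,0})+o_P(1).$$
For any $0<x'<x$, the upper limit in the theorem is at most $\Pr(\chi^2(1)>x')+C/M^2$. Let $x'\uparrow x$ and $M\to\infty$. □

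**Proof of Theorem 3.** Let $\gamma(\varphi)=N^{-1/2}(\cos j\varphi,\sin j\varphi)_{j=1}^N$, a unit vector in $\mathbb R^{2N}$. Take the model $\mathcal N(\xi\gamma(\varphi),\mathbf I)$ with prior density proportional to $|\xi|^{k-1}$ on $[-1,1]\times[0,2\pi]$, and let the truth be $\xi=0$. Assumption 1 follows from Proposition 3(a). Since $\pi(B(\delta))\asymp\delta^k$ for small $\delta$, Assumption 2 also holds.

The substitution $y=\sqrt n\,\xi$ shows that $\Lambda_{a,b}(\theta_0)\rightsquigarrow J_a/J_b$, where $Y$ is standard normal in $\mathbb R^{2N}$ and
$$J_t=\frac1{2\pi}\int_0^{2\pi}f_t(\gamma(\varphi)^\top Y)\,d\varphi,\qquad f_t(z)=\int_{\mathbb R}|y|^{k-1}e^{tyz-ty^2/2}\,dy.$$
As $N\to\infty$, $\gamma(\varphi)^\top\gamma(\varphi')\to0$ for almost every pair. The variance of $J_t$ would therefore tend to zero if $f_t$ were truncated at any fixed level. For $t<1$, $f_t$ is integrable under $\mathcal N(0,1)$, so the truncation can be removed. Thus
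$$J_t\to\int_{\mathbb R}|y|^{k-1}e^{-t(1-t)y^2/2}\,dy\quad\text{in }L^1 .$$
For $a<1$ it follows that
$$J_a/J_b\to\Big\{\frac{b(1-b)}{a(1-a)}\Big\}^{k/2}\quad\text{in probability}.\tag{12}$$
The base exceeds one when $a+b>1$. Choose $k$ and then $N$ large.

For $a\ge1$, take $k=1$, $b'=\min(b,1/2)$ and $b'<a'<1$. Convexity of $t\mapsto\log J_t$ gives
$$\log(J_a/J_b)\ge\frac{a-b}{a'-b'}\log(J_{a'}/J_{b'}).$$
By (12), the limit of the right side as $N\to\infty$ is arbitrarily large when $a'$ is close to one. □

**Proof of Proposition 2.** We have
$$\log\Lambda_{a,b}(\theta_1)=\log\Lambda_{a,b}(\theta_0)+(a-b)\log\{p_n(\theta_0)/p_n(\theta_1)\}.$$
By (6) with $t=1/2$ and Markov's inequality, the last logarithm exceeds $nH^2(\theta_1)/2$ with probability at least $1-e^{-nH^2(\theta_1)/4}$.

In case (b), Lemma 3 gives $\log\Lambda_{a,b}(\theta_0)=O_P(1)$. In case (a), $EZ_b(\pi)\le1$. The bounds in Step 1 of Lemma 4 give $-P\log r=P\psi(r)+1-Pr=O(\epsilon_n^2)$ on $B(\epsilon_n)$. Then (11) and Chebyshev's inequality give $\log Z_a(\pi)\ge-O_P(n\epsilon_n^2)$. In both cases the likelihood ratio term dominates. □

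## Appendix C Proofs in Section 3

**Proof of Theorem 4.** The measures $Q_n$ satisfy (7). Let $\Pi$ be the orthogonal projection onto $V$. Choose the version of $W$ to be linear on $V$, with $W(h)=W(\Pi h)+W(h-\Pi h)$. Put
$$I_t=\int_Ve_t(v)\,dv=(2\pi/t)^{d_0/2}e^{t\|S\|^2/2}.$$
By Assumption 3(i) and Lemma 3, it suffices to prove the asymptotic bound for $\{G_a(Q_n)/I_a\}/\{G_b(Q_n)/I_b\}$.

Let $w$ be a Lipschitz probability density on $V$ that is positive for $\|v\|\le2$ and zero for $\|v\|\ge3$. Let $Q_n^\perp$ be the image of $w(\Pi h)Q_n(dh)$ under $h\mapsto h-\Pi h$. This is a nonzero finite measure that does not depend on $t$. We claim that
$$G_t(Q_n)-I_tG_t(Q_n^\perp)\to0\quad\text{in }L^1,\qquad t=a,b.\tag{13}$$

Since $e_t(h+v)=e_t(\Pi h+v)\,e_t(h-\Pi h)$, Fubini's theorem shows that the difference in (13) equals $\int_VD_n(v)\,dv$, where
$$D_n(v)=\int\{w(\Pi h-v)e_t(h)-w(\Pi h)e_t(h+v)\}\,Q_n(dh).$$
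Fix $v$ and define the deterministic function $g_n(h)=w(\Pi h-v)\,E\{e_t(h)\operatorname{sign}D_n(v)\}$. Then
$$E|D_n(v)|=\int\{g_n(h)-g_n(h+v)\}\,Q_n(dh).$$
The map $h\mapsto e_t(h)$ is Lipschitz into $L^1$ on bounded sets. This follows from $|e^y-e^z|\le|y-z|(e^y+e^z)$ and the Cauchy–Schwarz inequality. Hence $g_n$ is Lipschitz on bounded sets, uniformly in $n$. Also $|g_n(h)|\le Ce^{-t(1-t)\|h\|^2/2}$, and $g_n(h)=0$ unless $\|h\|\ge\|v\|-3$. It follows that
$$|g_n(h)|+|g_n(h+v)|\le Ce^{-c(\|h\|^2+\|v\|^2)}.$$
Multiply $g_n$ by a Lipschitz cutoff, bound the remainder by (7), and apply Assumption 3(ii). This gives $E|D_n(v)|\to0$. The last display also gives $E|D_n(v)|\le Ce^{-c\|v\|^2}$. Dominated convergence proves (13).

By Lemma 3, $G_t(Q_n)$ is bounded away from zero in probability. Therefore
$$\frac{G_a(Q_n)/I_a}{G_b(Q_n)/I_b}=(1+o_P(1))\,\frac{G_a(Q_n^\perp)}{G_b(Q_n^\perp)},$$
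and Theorem 1 applies to the last ratio. □

## Appendix D Proofs in Section 4

When all densities are positive, Assumption 1 follows from a bound
$$|u_\theta|+|\log r_\theta|\le H(\theta)\,F\quad\text{for small }H(\theta),\tag{14}$$
provided $F^2$ is uniformly integrable under $\{P_{\theta_0}:\theta_0\in\Theta_*\}$.

**Proof of Proposition 3.** In (a), let $T$ be the sufficient statistic and $A$ the cumulant function. Then
$$-\log(1-H^2/2)=\{A(\eta)+A(\eta_0)\}/2-A((\eta+\eta_0)/2).$$
This is increasing along rays from $\eta_0$, and is locally of order $\|\eta-\eta_0\|^2$. Hence $\|\eta-\eta_0\|\le CH$ for small $H$, uniformly over $\Theta_*$. The mean value theorem gives (14) with $F=C(1+\|T\|)e^{c\|T\|}$, where $c$ can be taken arbitrarily small.

In (b) and (c), $\sup_{\theta\in B(\delta)}\|u_\theta\|_\infty\to0$ uniformly over $\Theta_*$. For small $\delta$ we then have $\lambda_\epsilon=0$ and $|\log r|\le4|u|$. □

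**Proof of Proposition 4.** Write $\vartheta=(\xi,\sigma^2)$, with prior $\pi_1$, and $r=1+\omega y_\vartheta$. Here $1+y_\vartheta$ is the likelihood ratio of $\mathcal N(\xi,\sigma^2)$ to $P=\mathcal N(0,1)$. Norms are taken under $P$.

For fixed $\vartheta$, $H^2$ is convex in $\omega$ and vanishes at zero. Thus $\{\omega:H\le\delta\}$ is an interval $[0,\omega_\delta(\vartheta)]$, and $\omega_{2\delta}\le4\omega_\delta$. The Beta distribution function is comparable to $\omega^{\alpha_1}$ on $[0,1]$, which gives the doubling condition. We have $y_\vartheta\in L^2$ exactly on $O=\{\sigma^2<2\}$. Since $H\le\omega\|y_\vartheta\|_2$, it follows that $\pi(B(\delta))\ge c\delta^{\alpha_1}$ for small $\delta$.

Let $\mathcal K\subset O$ be compact and contain a fixed neighborhood of $(0,1)$. The map $\vartheta\mapsto y_\vartheta$ is continuously differentiable from $O$ into $L^2$. It vanishes only at $(0,1)$, where its derivative is injective. Hence the functions $y_\vartheta/\|y_\vartheta\|_2$, for $\vartheta\in\mathcal K\setminus\{(0,1)\}$, form a relatively compact subset of $L^2$. Their squares are uniformly integrable and their $L^1$ norms are bounded away from zero. Using $\omega\|y_\vartheta\|_1\le2H$ and $|u|\le\omega|y_\vartheta|$, we obtain $\lambda_\epsilon=o(\delta^2)$ uniformly on $B(\delta)\cap\{\vartheta\in\mathcal K\}$.

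Outside the fixed neighborhood, $\|y_\vartheta\|_1\ge c$. So $\omega_\delta\le C\delta$ there, with $C$ independent of $\mathcal K$. For $\vartheta\notin O$, Fatou's lemma gives $H/\omega\to\infty$ as $\omega\to0$, and hence $\omega_\delta/\delta\to0$. By dominated convergence,
$$\limsup_{\delta\to0}\pi\{\vartheta\notin\mathcal K\mid B(\delta)\}\le C\pi_1(O\setminus\mathcal K).$$
Since $\lambda_\epsilon\le\delta^2$ on $B(\delta)$, letting $\mathcal K$ increase to $O$ completes the proof. □

**Proof of Proposition 5.** Let $\Gamma_\theta=\sum_lw_l\delta_{\xi_l}$ and $\Delta=\max_{j<2K}|\int\xi^j\,d(\Gamma_\theta-\Gamma_{\theta_0})|$. We compare moments by interpolation, as in Wu and Yang (2020).

Interpolate $\xi\mapsto e^{\xi x-\xi^2/2}$ at the atoms of $\Gamma_\theta-\Gamma_{\theta_0}$, of which there are at most $2K$. Divided differences are bounded by derivatives, so the coefficients of the interpolating polynomial are at most $Ce^{C|x|}$. Thus $|p_\theta-p_{\theta_0}|\le C\Delta e^{C|x|}\phi$. Every density in the model lies between $ce^{-M|x|}\phi$ and $e^{M|x|}\phi$. It follows that $|u|+|\log r|\le C\Delta e^{C|x|}$ and $H\le C\Delta$.

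Conversely, $\int\xi^j\,d\Gamma_\theta$ is the mean under $P_\theta$ of the $j$th Hermite polynomial. The Cauchy–Schwarz inequality gives $\Delta\le CH$. This proves (14), and so Assumption 1. The sets $\{\Delta\le\delta\}$ form a semialgebraic family and have positive volume. Lemma 5 gives the doubling condition, and hence Assumption 2.

The null log densities are smooth, with derivatives locally bounded by polynomials in $x$. The information is nonsingular because the functions $\phi(x-\xi_j)$ and $\phi'(x-\xi_j)$ are linearly independent. By identifiability of mixing measures and compactness, the Hellinger distance is bounded away from zero outside each neighborhood of $\nu_0$. Proposition 2 of Wang and Xu (2020) then gives $\sqrt n$-consistency of the null power posteriors of all orders in $(0,1)$. So Assumption 3(i) holds.

For (ii), take smooth functions $\beta,\tau$ on $[-M,M]$, with $\tau=0$ near the endpoints. Let $\Phi_\eta$ be the flow on $\Theta$ defined by
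$$\dot\xi_l=\tau(\xi_l),\qquad\dot w_l=w_l\{\beta(\xi_l)-\Gamma_\theta\beta\}.$$
The derivative of $2\sqrt{p_\theta}$ along the flow is
$$v_\theta(x)=p_\theta(x)^{-1/2}\int\{\beta(\xi)-\Gamma_\theta\beta+\tau(\xi)(x-\xi)\}\,\phi(x-\xi)\,\Gamma_\theta(d\xi).$$
Any $v\in V$ equals $v_{\theta_0}$ for suitable $\beta$ and $\tau$. We have $|v_\theta|\le C(1+|x|)\sqrt{p_\theta}$. If $H(\theta)\to0$, then $\Gamma_\theta\to\Gamma_{\theta_0}$ weakly, so $v_\theta\to v$ in $L^2(\mu)$ by dominated convergence.

Take $\eta=n^{-1/2}$. Then $h_{\Phi_\eta\theta}-h_\theta$ is uniformly bounded, and it converges to $v$ uniformly on each set $\{\|h_\theta\|\le R\}$. The Jacobian of $\Phi_\eta$ tends uniformly to one, and the prior density is continuous and positive on the compact set $\Theta$. Hence the image of $\pi$ under $\Phi_\eta$ has density $1+o(1)$ relative to $\pi$, uniformly. These two facts and (7) give Assumption 3(ii). □

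**Proof of Proposition 6.** Assumption 2 follows from Proposition 3(b) and Lemma 5. For the rest we adapt a standard argument on tangent measures; see Preiss (1987).

Write $Q_n^\nu$ for the measure $Q_n$ at the truth $q_\nu$. It lives on the finite dimensional space $\mathbb R^{\mathcal X}$. Let $g\ge0$ be continuous, semialgebraic and compactly supported. Then $\int g\,dQ_n^\nu$ is a ratio of two volumes of the kind in Lemma 5, with $\delta=n^{-1/2}$. It is bounded by (7), so it converges. Hence $Q_n^\nu$ converges vaguely to a measure $Q^\nu$. By (7), this measure is nonzero and has polynomial growth.

The vague topology is separable and metrizable. By the theorems of Egorov and Lusin, almost every $\nu$ is a Lebesgue density point of some compact set $\mathcal K$ on which the convergence is uniform and $\nu\mapsto Q^\nu$ is continuous. Fix such a $\nu$ and any $v\in V$. By the density property there are $\nu_n\in\mathcal K$, tending to $\nu$, with
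$$v_n=2\sqrt n(\sqrt{q_{\nu_n}}-\sqrt{q_\nu})\to v .$$
Then $Q_n^{\nu_n}\to Q^\nu$. By definition, $Q_n^{\nu_n}=c_nQ_n^\nu(\cdot+v_n)$ for some constants $c_n>0$. Both $Q^\nu$ and its translate are nonzero, so $c_n\to c\in(0,\infty)$ and $Q^\nu=c\,Q^\nu(\cdot+v)$. Iterating this identity in both directions contradicts polynomial growth unless $c=1$.

Thus $Q^\nu$ is invariant under translation by $V$. Vague convergence and the Arzelà–Ascoli theorem give Assumption 3(ii). □
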